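# Optimal Reach and Frequency for Brand Advertising in Steady Markets: A Convex-Order Theorem for All Convex Forgetting Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara et al. [2018] posed brand advertising as a bidding problem in which every past exposure contributes to recall through a forgetting curve. We ask how exposures should be spread over time and over users, and answer this for markets in which impressions are always available at one price.

Suppose that each exposure leaves the same convex, nonincreasing, integrable memory trace. Our main theorem states that, among periodic schedules of a given rate, the even schedule makes the total memory strength least in the convex order. In slotted time, the even schedule is the Sturmian one. It is therefore optimal for all such traces and all concave responses at once. This extends Jenkinson's majorization theorem from a single geometric kernel to all summable convex kernels.

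For identical users, we deduce the optimal campaign up to a lower-order boundary term. A concave response calls for the same frequency for everyone. A response that is zero up to a threshold and concave above it calls for one explicit frequency, applied to a fraction of the audience. For concave responses, we also give an online bidder that uses no information about the curve and is nearly optimal in long campaigns whenever nearly cheapest impressions arrive often. Counterexamples show that the assumptions on the trace, the response and the supply cannot simply be dropped.

## 1 Introduction

**Background and Motivation** A brand advertiser buys impressions in order to be remembered. In the model of Maehara et al. [2018], each exposure fades along a forgetting curve, and a user recalls the brand if at least one exposure survives. The objective is recall, summed over users and integrated over time. They proved that it is monotone submodular, and obtained a competitive ratio logarithmic in the range of marginal value per unit price.

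That guarantee does not tell us what a good campaign looks like. Should exposures be spread out or grouped in bursts? This question goes back to Zielske [1959]. Should the budget reach many users, or reinforce a few? And how much do the answers depend on the forgetting curve, which is measured by slow and costly surveys?

To our knowledge, these questions were open even when impressions can be bought at any time for the same price. Exposures are indivisible, so memory strength must fluctuate. Under power-law forgetting, each exposure also interacts nonlinearly with the entire past. The standard tool for proving that regular schedules are optimal is multimodularity [Hajek, 1985], and this objective is not multimodular (Section 5).

**Contributions** Except in the counterexamples, all exposures leave the same convex, nonincreasing, integrable trace. This includes the integrable power-law curves of Maehara et al.

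- We prove that the even schedule is least in the convex order among periodic schedules of its rate, in both slotted and continuous time. The inequality is exact and needs no smoothness of the trace (Section 3.1).
- For identical users and steady supply, we determine the optimal value per user, up to $o(T)$ over a horizon $T$, and a campaign that attains it. This covers concave responses, and also the non-concave responses that vanish up to a threshold and are concave above it (Section 3.2).
- For identical users with a concave response, we analyze an online bidder that leaves time at least $\tau$ between a user's exposures. Suppose that each user offers, in every window of length $\Delta$, an impression costing at most $\kappa$ times the reserve price. Then the competitive ratio is at most $\kappa(1+\Delta/\tau)+o(1)$ as $T\to\infty$, without knowledge of the curve (Section 3.3).
- We show that bursts can be better for non-convex traces and for general S-shaped responses, and that arbitrary supply allows no constant guarantee without knowledge of the curve (Section 4).

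## 2 Problem Formulation

### 2.1 General Framework

There are $m$ users, numbered from $0$, and their impressions arrive during $[0,T)$. Each impression has a price, which is at least a reserve price $c>0$. A bid of at least the price wins and pays the price. A won impression is an *exposure*. Let $X_u$ be the multiset of exposure times of user $u$. The advertiser maximizes $\sum_u f(X_u)$ while paying at most $B$. We write OPT for the optimum when all impressions and prices are known in advance.

We treat two models of time. In *continuous time*, exposure times are real. In *slotted time*, exposure times, horizons and periods are integers, and several exposures may share a slot. A market is *steady* if impressions of every user can be bought at every such time, in any number, at price $c$.

### 2.2 Objective Function

A *schedule* $X$ is a multiset of exposure times. Its *strength* and, when $X$ is finite, its *value* are

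$$U_X(t)=\sum_{x\in X}h(t-x),\qquad f(X)=\int_{-\infty}^{\infty}\phi(U_X(t))\,dt. \tag{2.1}$$

The *trace* $h$ vanishes for $t<0$. On $[0,\infty)$ it is nonnegative, nonincreasing and integrable. In continuous time, $h$ is convex on $(0,\infty)$, and $h(0)=h(0+)$ may be infinite. In slotted time, $h(t)=h_{\lfloor t\rfloor}$ for a convex sequence $h_0,h_1,\dots$.

The *response* $\phi:[0,\infty)\to[0,1]$ is nondecreasing and $C$-Lipschitz. For some *threshold* $y_0\ge0$, it is zero on $[0,y_0]$ and concave on $[y_0,\infty)$. When $y_0=0$, the response is concave. A positive threshold expresses the idea of an effective frequency, below which advertising does not register [Naples, 1979].

Maehara et al. use the recall probability $1-\prod_{x\in X}(1-p(t-x))$, where $p$ is the forgetting curve. This is the case

$$\phi(z)=1-e^{-z},\qquad h=-\log(1-p). \tag{2.2}$$

Let $p$ be convex and integrable on $[0,\infty)$, with values in $[0,1]$. Then $h$ is convex, because $-\log(1-z)$ is convex and increasing. It is integrable, because $1-p$ is concave and so $h$ has at worst a logarithmic singularity at $0$. In slotted time we also require $p(0)<1$. In particular, their curves $p(t)=\lambda(1+\beta t)^{-\gamma}$ with $\gamma>1$ are covered.

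### 2.3 Properties of the Objective Function

A periodic schedule with $n\ge1$ exposures in each period $P$ has *rate* $\rho=n/P$. The *even schedule* of rate $\rho$ has exposures at the times $j/\rho$, $j\in\mathbb Z$, rounded up in slotted time. In slot $s$ it has $\lfloor\rho s\rfloor-\lfloor\rho(s-1)\rfloor$ exposures, so it is the balanced, or Sturmian, sequence. Define

$$W_\rho(\xi)=\sum_{k\ge0}h\Big(\frac{k+\xi}{\rho}\Big),\qquad G(\rho)=\int_0^1\phi(W_\rho(\xi))\,d\xi. \tag{2.3}$$

At time $t$ (an integer in slotted time), the even schedule has strength $W_\rho(\{\rho t\})$, where braces denote the fractional part. Over a period, this strength is distributed as $W_\rho(\xi)$ with $\xi$ uniform on $[0,1)$. This is immediate in continuous time. In slotted time, write $\rho=a/b$ in lowest terms. Then $\{\rho s\}$ takes each value $i/b$ equally often, and $W_\rho$ is constant on $[i/b,(i+1)/b)$. Hence $G(\rho)$ is the average recall under the even schedule.

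**Proposition 1.** The function $G$ is nondecreasing and continuous. If $\phi$ is concave, then $G(\rho)/\rho$ is nonincreasing, and every finite schedule $X$ whose gaps are at least $\tau>0$ satisfies $f(X)\ge|X|\,\tau G(1/\tau)$.

*Proof.* The function $W_\rho$ is pointwise nondecreasing in $\rho$, and its integral is $\rho\int h$. Therefore $0\le G(\rho')-G(\rho)\le C(\rho'-\rho)\int h$ for $\rho'\ge\rho$.

Let $Z(t)=\sum_{k\ge0}h(t+k\tau)$ and $A_\tau(t)=Z(t+\tau)$. We have $\tau G(1/\tau)=\int_0^\tau\phi(Z)$, and $\int_M^{M+\tau}Z=\int_M^\infty h\to0$ as $M\to\infty$. Integrating $\phi(Z(t))-\phi(Z(t+\tau))$ over $t\ge 0$ thus gives

$$\tau G(1/\tau)=\int_0^\infty\big[\phi(h(t)+A_\tau(t))-\phi(A_\tau(t))\big]\,dt. \tag{2.4}$$

For concave $\phi$, the integrand is nonincreasing in $A_\tau(t)$, which is nonincreasing in $\tau$. This proves the claim about $G(\rho)/\rho$.

Finally, add the exposures of $X$ in time order. At time $t$ after a new exposure, the earlier ones contribute strength at most $A_\tau(t)$. So each exposure adds at least (2.4) to the value. □

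## 3 Algorithm

We first solve the periodic problem for one user (Section 3.1). We then derive the optimal campaign in a steady market (Section 3.2) and an online algorithm for irregular supply (Section 3.3).

### 3.1 Periodic Scheduling Problem

The proof is an induction that requires a more general statement, in which a slot may hold a negative number of exposures. A *path* of period $P\ge1$ and rise $n\in\mathbb Z$ is a function $N:\mathbb Z\to\mathbb Z$ with $N(s+P)=N(s)+n$. Given weights $d_k$, put

$$h_k=\sum_{i>k}d_i,\qquad U_N(s)=\sum_{k\ge1}d_k\big(N(s)-N(s-k)\big). \tag{3.1}$$

If $N(s)-N(s-1)$ is the number of exposures in slot $s$, then $U_N$ is the strength (2.1). Convexity of the trace means that $d_k=h_{k-1}-h_k$ is nonincreasing. A *translate* of $N$ is a path $s\mapsto N(s+s_0)+j_0$ with integers $s_0,j_0$. Translation only permutes the values of $U_N$ over a period.

**Theorem 2.** Let $d_1\ge d_2\ge\dots\ge0$ satisfy $\sum_k kd_k<\infty$. Let $N$ be a path of period $P$ and rise $n$, and let $N^*(s)=\lfloor ns/P\rfloor$. Then every convex $\psi:\mathbb R\to\mathbb R$ satisfies

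$$\sum_{s=1}^P\psi(U_N(s))\ \ge\ \sum_{s=1}^P\psi(U_{N^*}(s)). \tag{3.2}$$

If $\psi$ is strictly convex and all $d_k$ are positive, equality holds only when $N$ is a translate of $N^*$.

*Proof.* Let $\rho=n/P$ and $H=\sum_k kd_k$. Both $U_N$ and $U_{N^*}$ sum to $nH$ over a period. We use the following standard fact on majorization [Marshall et al., 2011]. For vectors $a,b$ of equal length and equal sum, $\sum\psi(a_s)\ge\sum\psi(b_s)$ holds for all convex $\psi$ if it holds for all $\psi(z)=(z-y)_+$. In that case, equality for a strictly convex $\psi$ forces $a$ to be a permutation of $b$.

So it suffices to prove, for every real $y$, that

$$\Phi_y(N):=\sum_{s=1}^P(U_N(s)-y)_+\ \ge\ \Phi_y(N^*). \tag{3.3}$$

We use induction on $P$, simultaneously for all $n$, $y$ and weights. If $P$ divides $n$, then $U_{N^*}$ is constant and (3.3) is Jensen's inequality. This covers $P=1$. Adding $ls$ to both paths, for an integer $l$, adds $lH$ to both strengths. We may therefore assume $0<n<P$.

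*Step 1: normalizing the level $y$.* A direct computation gives

$$U_{N^*}(s)=w(\{\rho s\}),\qquad w(\theta)=\sum_{k\ge1}d_k\lceil\rho k-\theta\rceil. \tag{3.4}$$

The function $w$ is nonincreasing, and it varies by at most $\sum_k d_k=h_0$ on $[0,1)$. Call $s$ *active* if $N^*(s)=N^*(s-1)+1$, and *idle* otherwise. Both kinds of slot occur, and $s$ is active exactly when $\{\rho s\}<\rho$. So $U_{N^*}$ is at least as large on every active slot as on every idle slot.

We may assume that

$$U_{N^*}(s)\le y\quad\text{for every idle }s. \tag{3.5}$$

Indeed, suppose that (3.5) fails. Then $U_{N^*}>y$ on all active slots. Replace $N(s)$, $N^*(s)$ and $y$ by $s-N(s)$, $s-N^*(s)$ and $H-y$. Each strength $U$ becomes $H-U$, and active and idle slots are exchanged, so (3.5) now holds. Both sides of (3.3) change by the same amount, $Py-nH$. The new comparison path is $\lceil(1-\rho)s\rceil$, which is a translate of $\lfloor(1-\rho)s\rfloor$. To see this, write $1-\rho=a/b$ in lowest terms and solve $as_0+bj_0=b-1$ in integers.

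By (3.5) and the bound on the variation of $w$,

$$U_{N^*}(s)\le y+h_0\quad\text{for every }s. \tag{3.6}$$

*Step 2: removing high peaks.* As long as some $s$ has $U_N(s)>y+h_0$, lower $N$ by one on $s+P\mathbb Z$. This changes $U_N(r)$ by

$$-h_0\,\mathbf 1[r\equiv s]+\sum_{k\ge1:\ r-k\equiv s}d_k,$$

where congruences are modulo $P$. The first term lowers $\Phi_y$ by exactly $h_0$. The second term is nonnegative and sums to $h_0$ over a period, so it raises $\Phi_y$ by at most $h_0$. Thus $\Phi_y(N)$ does not increase.

The process terminates. Choose an integer $l$ such that $N\ge N^*-l$ initially. While this inequality holds, any $s$ with $N(s)=N^*(s)-l$ has $U_N(s)\le U_{N^*}(s)\le y+h_0$, by (3.1) and (3.6). Such an $s$ is not lowered, so the inequality is preserved. The nonnegative integer $\sum_{s=1}^P(N(s)-N^*(s)+l)$ drops by one at each step.

We may therefore assume that

$$U_N(s)\le y+h_0\quad\text{for every }s. \tag{3.7}$$

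*Step 3: passing from slots to exposures.* For $j\in\mathbb Z$, define

$$t_j=\min\{s:N(s)\ge j\},\qquad V_j=\sum_{i\ge0}h_{t_j-t_{j-i}}.$$

Since $n>0$, the $t_j$ are well defined and nondecreasing, and $t_{j+n}=t_j+P$.

Fix $j$ and $k\ge1$, and note that $N(t_j-k)<j$. If $t_j-t_{j-i}<k$, then $N(t_j-k)<j-i$. So at most $j-N(t_j-k)$ indices $i\ge0$ have this property, and

$$N(t_j)-N(t_j-k)\ \ge\ (N(t_j)-j)+\#\{i\ge0:t_j-t_{j-i}<k\}.$$

Multiplying by $d_k$ and summing over $k$ yields

$$U_N(t_j)\ \ge\ (N(t_j)-j)\,h_0+V_j. \tag{3.8}$$

Suppose that $V_j>y$. By (3.7) and (3.8), we must have $N(t_j)=j$, and then $U_N(t_j)\ge V_j$. The indices $j\in\{1,\dots,n\}$ with $N(t_j)=j$ have distinct times $t_j$ modulo $P$, because $N(s)$ modulo $n$ depends only on $s$ modulo $P$. Consequently,

$$\Phi_y(N)\ \ge\ \sum_{j=1}^n(V_j-y)_+. \tag{3.9}$$

For $N^*$, the corresponding times $t_j^*=\lceil j/\rho\rceil$ list the active slots once each, and $V_j^*=U_{N^*}(t_j^*)$. By (3.5),

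$$\Phi_y(N^*)=\sum_{j=1}^n(V_j^*-y)_+. \tag{3.10}$$

*Step 4: reducing the period.* For $i\ge1$, let $a_i=\lfloor i/\rho\rfloor$ and $d_i'=d_{a_i+1}$. The $a_i$ are strictly increasing and $a_i\ge i$. Hence $d'$ is nonincreasing and $\sum_i id'_i\le\sum_i a_id'_i\le H$. Convexity of $h$ gives, for every integer $z\ge0$,

$$h_z\ \ge\ h_{a_i}-d_i'(z-a_i),$$

with equality at $z=a_i$ and $z=a_i+1$. Put $Q(j)=-t_j$ and $K=h_0+\sum_{i\ge1}(h_{a_i}+a_id_i')<\infty$. Taking $z=t_j-t_{j-i}$ and summing over $i$, we obtain

$$V_j\ \ge\ K+\sum_{i\ge1}d_i'\big(Q(j)-Q(j-i)\big). \tag{3.11}$$

For $N^*$, equality holds in (3.11), because $t_j^*-t_{j-i}^*\in\{a_i,a_i+1\}$.

Now $Q$ is a path of period $n<P$ and rise $-P$. Its comparison path is $\lfloor-Pj/n\rfloor=-t_j^*$. Apply the induction hypothesis to $Q$, with weights $d'$ and level $y-K$. Together with (3.11), it gives

$$\sum_{j=1}^n(V_j-y)_+\ \ge\ \sum_{j=1}^n(V_j^*-y)_+.$$

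With (3.9) and (3.10), this proves (3.3), and hence (3.2).

*Equality.* Return to the original paths, for which (3.4) also holds. Equality for a strictly convex $\psi$ implies $\max U_N=\max U_{N^*}=\sum_k d_k\lceil\rho k\rceil$. Choose $s$ maximizing $N(s)-\rho s$. Then $N(s)-N(s-k)\ge\lceil\rho k\rceil$ for every $k\ge1$. Since all $d_k$ are positive, each of these inequalities is an equality. Thus $N(s-k)=N(s)+N^*(-k)$ for all $k\ge0$, and periodicity makes $N$ a translate of $N^*$. □

**Corollary 3.** In either time model, let $X$ be a schedule of period $P$ and rate $\rho$. Every concave Lipschitz function $\chi:\mathbb R\to\mathbb R$ satisfies

$$\frac1P\int_0^P\chi(U_X(t))\,dt\ \le\ \int_0^1\chi(W_\rho(\xi))\,d\xi, \tag{3.12}$$

with equality for the even schedule.

*Proof.* The slotted case is Theorem 2. In continuous time, let $n=\rho P$ and $\delta=P/(nM)$ for a positive integer $M$. Round the exposure times up to multiples of $\delta$.

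Fix $v\in(0,\delta)$. At the times $s\delta+v$, the rounded schedule has the strength of a slotted schedule with the convex summable trace $k\mapsto h(k\delta+v)$. Theorem 2 compares it with one exposure every $M$ slots, which is the even schedule of rate $\rho$. Integrating over $v$ proves (3.12) for the rounded schedule.

As $M\to\infty$, the rounded strength tends to $U_X$ in $L^1[0,P]$, because translation is continuous in $L^1$. Since $\chi$ is Lipschitz, (3.12) follows. □

The same integration over $v$ handles exposures restricted to integer times with recall measured in continuous time. The Sturmian schedule is optimal there too.

The optimal schedule depends on neither the trace nor the concave response. This is useful when one periodic schedule is broadcast to a mixed audience. In model (2.2), suppose that user $u$ has a convex integrable curve $p_u$ and sees each exposure independently with probability $q_u<1$. The expected recall is again of the form (2.2), with the curve $q_up_u$. So the even schedule is optimal for every user simultaneously.

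### 3.2 Reach and Frequency

With a positive threshold, it can pay to leave some time uncovered. Define

$$\widehat G(\rho)=\max_{r\ge\rho}\ \frac{\rho}{r}\,G(r). \tag{3.13}$$

The maximum exists because $G$ is continuous and bounded. It is the average recall from using rate $r$ on a fraction $\rho/r$ of the audience. The next lemma shows that no more elaborate pattern does better.

**Lemma 4.** For every response of Section 2.2, a schedule $X$ of period $P$ and rate $\rho$ satisfies $\int_0^P\phi(U_X)\le P\,\widehat G(\rho)$.

*Proof.* Let $E=\{t:U_X(t)>y_0\}$ and $\sigma(t)=\int_0^t\mathbf 1_E$, and put $P'=\sigma(P)$. If $P'=0$, the integral vanishes. Otherwise, delete all time outside $E$ by setting $X'=\{\sigma(x):x\in X\}$. This schedule has period $P'$ and rate $r=\rho P/P'\ge\rho$. In slotted time, $E$ is a union of slots, so $X'$ is slotted as well.

For $x\le t$ we have $0\le\sigma(t)-\sigma(x)\le t-x$. Hence $U_{X'}(\sigma(t))\ge U_X(t)$. The map $\sigma$ carries Lebesgue measure on $E\cap[0,P]$ to Lebesgue measure on $[0,P']$. It follows that $U_{X'}>y_0$ almost everywhere and that $\int_0^P\phi(U_X)\le\int_0^{P'}\phi(U_{X'})$.

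Let $\chi$ equal $\phi$ on $[y_0,\infty)$ and $C(z-y_0)$ for $z<y_0$. Then $\chi$ is concave and Lipschitz, and $\chi\le\phi$ on $[0,\infty)$. By Corollary 3,

$$\int_0^{P'}\phi(U_{X'})=\int_0^{P'}\chi(U_{X'})\le P'G(r)=P\,\frac{\rho}{r}\,G(r).\qquad\square$$

Now consider a finite campaign. Let $n=\lfloor B/c\rfloor\ge1$ and $\rho=n/(mT)$. The idea of Algorithm 1 is to place the users' timelines end to end.

> **Algorithm 1** Even bidding with plan length $S\le mT$.
> 1. Take the $n$ exposures that the even schedule of rate $n/S$ has in $[0,S)$.
> 2. Assign an exposure at time $uT+t$, where $0\le t<T$, to user $u$ at time $t$.
> 3. Bid $c$ for each assigned exposure, and skip all other impressions.

The effect of the end of the campaign is bounded by

$$R(z)=\int_0^\infty\min\{1,Czh(t)\}\,dt.$$

This function is nondecreasing and concave, and $R(z)=o(z)$ by dominated convergence. For a power law with exponent $\gamma>1$, it is $O(z^{1/\gamma})$.

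**Theorem 5.** Suppose that all users have the same trace and response, as in Section 2.2. In either time model, the following hold.

(a) In every market with reserve price $c$, we have $\mathrm{OPT}\le mT\,\widehat G(\rho)+mR(\rho T)$.

(b) If $\phi$ is concave, then $\widehat G=G$. In a steady market, Algorithm 1 with $S=mT$ obtains at least $mT\,G(\rho)$.

(c) For any threshold, let $r^*$ attain the maximum in (3.13). In a steady market, Algorithm 1 with $S=\lfloor n/r^*\rfloor$ obtains at least $mT(\widehat G(\rho)-o(1))$. The limit is $T\to\infty$ with $h,\phi,\rho$ fixed, uniformly in $m$.

*Proof.* (a) A feasible solution has at most $n$ exposures. Add exposures until it has exactly $n$. Shift $X_u$ by $uT$, take the union, and repeat it with period $mT$. Adding exposures cannot reduce strength, so Lemma 4 gives

$$\sum_u\int_0^T\phi(U_{X_u})\le mT\,\widehat G(\rho).$$

For $t\ge0$ we have $U_{X_u}(T+t)\le|X_u|\,h(t)$. So the time after $T$ contributes at most $\sum_uR(|X_u|)\le mR(\rho T)$.

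(b) The identity $\widehat G=G$ follows from Proposition 1. Let $X_u$ be the schedules chosen by the algorithm. The even schedule $X^\circ$ of rate $\rho$ is the union of the shifts $X_u+uT+lmT$, over all users $u$ and all $l\in\mathbb Z$. A continuous concave response with $\phi(0)=0$ is countably subadditive, so

$$\phi(U_{X^\circ}(t))\le\sum_{u,l}\phi\big(U_{X_u}(t-uT-lmT)\big).$$

Integration over $[0,mT)$ gives $mT\,G(\rho)\le\sum_uf(X_u)$.

(c) Let $r=n/S$, so that $r^*\le r\le2r^*$ for large $T$. The even schedule of rate $r$ collects $S\,G(r)$ on $[0,S)$. On the part assigned to user $u$, the algorithm lacks only the contribution of exposures before $uT$. Counting these backwards from $k=0$, the $k$-th has age at least $k/r$ at time $uT$. The loss for this user is therefore at most

$$C\sum_{k\ge0}\int_{k/r}^{k/r+T}h\ \le\ C\int_0^\infty\big(1+r\min\{t,T\}\big)h(t)\,dt=o(T).$$

Finally, $S\,G(r)\ge(n/r^*-1)\,G(r^*)\ge mT\,\widehat G(\rho)-1$. □

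Theorem 5 resolves the trade-off between reach and frequency in steady markets. In model (2.2), with identical users and a convex curve, concentrating on some users gains nothing beyond the boundary term. The equal campaign is asymptotically optimal, and it can be run without measuring the curve.

With a threshold, the right frequency is $r^*$ and the right reach is the fraction $\rho/r^*$. Both come from the one-dimensional problem (3.13). If $r_0$ maximizes $G(r)/r$ over all $r>0$, then $r^*=r_0$ is optimal for every $\rho\le r_0$. In that range, extra budget should go entirely to new users.

### 3.3 Bid Optimization Problem

We now let an adversary choose the arrivals and prices, which the bidder does not see in advance. The only restriction is that cheap impressions recur. Let $\bar c=\kappa c$ with $\kappa\ge1$. Write $B=mk\bar c$, where $k$ is a positive integer, and let $\tau=T/k$.

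> **Algorithm 2** Bidding with a recency cap.
> 1. For each arriving impression, let $u$ be its user.
> 2. If $u$ has no exposure yet, or the last one was at least $\tau$ ago, bid $\bar c$.
> 3. Otherwise, skip the impression.

**Theorem 6.** Consider continuous time and identical users, with a nonzero trace and a nonzero concave response. Suppose that every closed interval of length $\Delta$ in $[0,T)$ contains, for each user, an impression priced at most $\bar c$. Then Algorithm 2 respects the budget, and its value ALG satisfies

$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\le\kappa\Big(1+\frac{\Delta}{\tau}\Big)+o(1)$$

as $T\to\infty$ with $h,\phi,\kappa,\tau,\Delta$ fixed.

*Proof.* A user's exposures are at least $\tau$ apart in $[0,T)$. There are thus at most $k$ of them, and each costs at most $\bar c$.

By induction on $i$, for $i\le T/(\tau+\Delta)$ the $i$-th exposure occurs by time $i(\tau+\Delta)-\tau$. Proposition 1 then gives

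$$\mathrm{ALG}\ge m\Big\lfloor\frac{T}{\tau+\Delta}\Big\rfloor\,\tau\,G(1/\tau).$$

On the other hand, $\rho\le\kappa/\tau$. Theorem 5 and Proposition 1 give

$$\mathrm{OPT}\le mT\kappa\,G(1/\tau)+mR(\kappa T/\tau).$$

Since $G(1/\tau)>0$ and $R(z)=o(z)$, the claim follows. □

By time $t$, Algorithm 2 has spent at most $Bt/T+m\bar c$. It therefore avoids the early exhaustion of the budget that Maehara et al. observed with their algorithm.

## 4 Examples

Three constructions in slotted time mark the limits of these results. The first shows that convexity cannot be waived at any lag $q\ge2$.

**Proposition 7.**

(a) Let $q\ge2$. Let $h$ be nonincreasing and zero from lag $2q$ on, with $h_0\ge2h_1$ and $2h_q>h_{q-1}+h_{q+1}$. For some concave response, the even schedule of rate $1/q$ is not optimal.

(b) For some convex trace and some S-shaped (convex, then concave) response, a periodic schedule beats every mixture of even schedules with the same mean rate.

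(c) For every $\epsilon>0$, there is a market with equal prices in which every randomized purchase earns at most $\epsilon\,\mathrm{OPT}$ in expectation for some convex trace, with response $\min\{z,1\}$.

*Proof.* (a) Use period $2q$ with exposures at $0$ and $q-1$, and let $y=h_0+h_{q+1}$. The strengths at the two exposures are $h_0+h_{q+1}$ and $h_0+h_{q-1}$. All other strengths are at most $2h_1\le y$. So the total excess over $y$ is $h_{q-1}-h_{q+1}$.

The even schedule has excess at least $2(h_q-h_{q+1})$, which is larger. The two schedules have the same total strength, so the uneven one is better for $\phi(z)=\min\{z/y,1\}$.

(b) Let $h=(3,2,1,0,\dots)$. Let $\phi$ interpolate $(0,0)$, $(2,1/3)$ and $(3,1)$ linearly, and equal $1$ afterwards. The periodic pattern $1100$ has rate $1/2$ and strengths $3,5,3,1$. Its average recall is $19/24$.

We claim that $G(r)\le3r/2$ for all $r$. This is clear for $r\ge2/3$. For $r<2/3$, the even schedule consists of isolated exposures and adjacent pairs, and each pair is followed by exactly one empty slot. An isolated exposure and the empty slots after it collect at most $1+1/3+1/6=3/2$. A pair and its empty slot collect at most $3$. This proves the claim, so a mixture of mean rate $1/2$ earns at most $18/24$.

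(c) Take users $1,\dots,m$, let $M=m^2$, and let the budget buy $n=M^{m+1}$ impressions. User $i$ offers $n/M^i$ batches of $M^i$ simultaneous impressions, spaced $M^{2i}$ slots apart. Any purchase gives some user $i$ at most $n/m$ exposures in expectation.

Let the common trace be $h_k=M^{-i}(1-k/M^{2i})_+$, whose sum $\mu$ is at least $M^i/2$. Buying all impressions of user $i$ yields $n\mu$. In the given purchase, user $i$ contributes at most $n\mu/m$ in expectation.

A user $j>i$ has positive strength in at most $(n/M^j)M^{2i}\le nM^{i-1}$ slots. A user $j<i$ has positive strength in at most $nM^j+M^{2i}\le2nM^{i-1}$ slots. Each other user thus contributes at most $4n\mu/M$. The ratio to OPT is at most $5/m$. □

## 5 Related Work

**Bid Optimization Problem** The algorithm of Maehara et al. [2018] builds on Zhou et al. [2008]. It permits arbitrary supply and different curves for different impressions, but it needs the curves and bounds on marginal value per unit price. Our assumptions on supply and curves are stronger, and in return we identify the optimum.

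Fikioris et al. [2024] obtain regret bounds under random prices when the reward depends only on the time since the last win. Darmasubramanian et al. [2025] optimize a finite schedule whose loss is a sum of exponentially decaying pair terms. Heymann and Sakhi [2026] study learning to bid with history-dependent values, and Patard et al. [2026] study planning for such values by simulation.

**Balanced Sequences** The closest result to Theorem 2 is due to Jenkinson [2008]. He proved that, among invariant measures of the doubling map with a given mean, the Sturmian measure is least in the convex order. For $h_k=2^{-k-1}$ and zero-one schedules, the strengths form an orbit of that map, so Theorem 2 specializes to the periodic case of his theorem. For a general convex trace, the strength no longer evolves by a one-dimensional map.

For quadratic $\psi$, (3.2) concerns a convex pair interaction, and balanced ground states go back to Hubbard [1978] and Pokrovsky and Uimin [1978]. Hardin et al. [2013] proved that equally spaced points maximize the minimum of a potential on the circle for symmetric convex decreasing kernels. Corollary 3 concerns one-sided kernels and compares the entire distribution.

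Hajek [1985] proved that balanced sequences minimize multimodular costs; see also Altman et al. [2003]. The negative of the brand objective is not multimodular. Take $p=(1,\frac23,\frac13,0,\dots)$ in the product formula. Multimodularity would require

$$f(\{0,0,1\})+f(\{0,1,2\})\ \ge\ f(\{0,1,1\})+f(\{0,0,2\}).$$

The two sides are $197/27$ and $199/27$. The violation persists if $p$ is scaled slightly down.

Two ideas in our proof come from elsewhere. Step 2 is sandpile toppling, and its termination argument is the least action principle [Fey et al., 2010]. Passing from a balanced sequence to its exposure times is the classical continued-fraction recursion for Sturmian words [Lothaire, 2002].

**Advertising Schedules** The marketing literature compares even spending with pulsing mainly for divisible flows of expenditure [Sasieni, 1971; Mahajan and Muller, 1986; Feinberg, 1992]. In (2.1), a constant flow would give constant strength, and Jensen's inequality would settle the concave case. Theorem 2 supplies the corresponding inequality when exposures are indivisible.

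## 6 Conclusion

For every convex integrable trace, the even schedule minimizes the fluctuation of memory strength in the convex order. For identical users in a steady market, this determines an asymptotically optimal campaign under both concave and threshold responses. In the concave case, that campaign needs no measurement of the forgetting curve.

Two questions remain open. Proposition 7(b) rules out an extension to all S-shaped responses in slotted time, but we do not know whether bursts can help for power-law traces in continuous time. Also, when cheap impressions are scarce and random, the bidder must trade price against regularity. Theorem 5(a) still bounds the optimum there, but we have not determined the best policy.

## References

[Altman et al., 2003] E. Altman, B. Gaujal, and A. Hordijk. *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Springer, 2003.

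[Darmasubramanian et al., 2025] K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. arXiv:2509.20304, 2025.

[Feinberg, 1992] F. M. Feinberg. Pulsing policies for aggregate advertising models. *Marketing Science*, 11(3), 1992.

[Fey et al., 2010] A. Fey, L. Levine, and Y. Peres. Growth rates and explosions in sandpiles. *Journal of Statistical Physics*, 138, 2010.

[Fikioris et al., 2024] G. Fikioris, R. Kleinberg, Y. Kolumbus, R. Kumar, Y. Mansour, and É. Tardos. Learning in budgeted auctions with spacing objectives. arXiv:2411.04843, 2024.

[Hajek, 1985] B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10(4):543–556, 1985.

[Hardin et al., 2013] D. P. Hardin, A. P. Kendall, and E. B. Saff. Polarization optimality of equally spaced points on the circle for discrete potentials. *Discrete & Computational Geometry*, 50, 2013.

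[Heymann and Sakhi, 2026] B. Heymann and O. Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133, 2026.

[Hubbard, 1978] J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Physical Review B*, 17, 1978.

[Jenkinson, 2008] O. Jenkinson. A partial order on ×2-invariant measures. *Mathematical Research Letters*, 15(5), 2008.

[Lothaire, 2002] M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

[Maehara et al., 2018] T. Maehara, A. Narita, J. Baba, and T. Kawabata. Optimal bidding strategy for brand advertising. In *Proceedings of IJCAI*, 2018.

[Mahajan and Muller, 1986] V. Mahajan and E. Muller. Advertising pulsing policies for generating awareness for new products. *Marketing Science*, 5(2), 1986.

[Marshall et al., 2011] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.

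[Naples, 1979] M. J. Naples. *Effective Frequency*. Association of National Advertisers, 1979.

[Patard et al., 2026] E. Patard, C. Pla, B. Heymann, and P. Loiseau. DynamAuction: A reinforcement learning environment for repeated auctions with dynamic value. arXiv:2611.14000, 2026.

[Pokrovsky and Uimin, 1978] V. L. Pokrovsky and G. V. Uimin. On the properties of monolayers of adsorbed atoms. *Journal of Physics C*, 11, 1978.

[Sasieni, 1971] M. W. Sasieni. Optimal advertising expenditure. *Management Science*, 18(4), 1971.

[Zhou et al., 2008] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In *Internet and Network Economics*, pages 566–576, 2008.

[Zielske, 1959] H. A. Zielske. The remembering and forgetting of advertising. *Journal of Marketing*, 23(3):239–243, 1959.
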